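\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Conf}{\mathcal{C}_m}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\conv}{conv}

\title{Interpolation by Switching Patterns\\ with Optimal One-Sided Lipschitz Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic control methods based on \emph{one-sided Lipschitz} constants $\lambda_j$ multiply the radius of a ball by at least $\exp(\tau\sum_j\lambda_j)$ along a switching pattern with sampling period $\tau$. The Lipschitz constant of the end-of-pattern map would be enough. We ask whether the loss belongs to this map, or only to the modes that produce it. In the plane it belongs to the modes. If an orientation-preserving homeomorphism is $L$-Lipschitz on a convex set, then for every $\varepsilon>0$ its values on any finite subset are reproduced exactly by a pattern of suitably chosen Lipschitz modes with $\tau\sum_j\lambda_j\le\log L+\varepsilon$. We deduce that every injective, orientation-preserving, $1$-Lipschitz map of a planar convex body into the plane is the end of a planar motion during which no distance increases. This is a counterpart, for regions, of the carpenter's rule theorem. In each dimension $n\ge3$ the answer is the opposite: some pattern maps that are $1$-Lipschitz on a ball force an arbitrarily large factor on every pattern that reproduces them on a suitable finite set.
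\end{abstract}

\section{Introduction}

Le Co\"ent, De Vuyst, Chamoin and Fribourg \cite{LDCF} synthesize controls for sampled switched systems by propagating balls. A set of states is covered by finitely many balls of radius $\delta$. Each center is moved along a \emph{pattern}, that is, a finite sequence of modes, each applied for a time $\tau$. The radius is updated from the \emph{one-sided Lipschitz} (OSL) constant $\lambda_j$ of the current mode. Their final radius is at least $\delta\exp(\tau\sum_j\lambda_j)$, which is what Gr\"onwall's lemma gives when the center is integrated exactly. We call $\tau\sum_j\lambda_j$ the \emph{cost} of the pattern.

If the map $\Phi$ from initial to final states is $L$-Lipschitz, the radius $L\delta$ is enough, and it can be far smaller. Take the second mode of the DC-DC converter of \cite{LDCF}, repeated $k$ times. The cost is about $0.0712\,k$. But this mode contracts the norm $(3x_1^2+70x_2^2)^{1/2}$, which gives $L\le4.84\,e^{-0.0071k}$. This discrepancy is the wrapping effect for balls.

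We ask whether the loss is a property of $\Phi$ itself. \emph{If the modes may be chosen freely, can the centers be sent to the same places at a cost arbitrarily close to $\log L$?} For affine maps the polar decomposition shows that they can. For nonlinear maps the centers have to move around one another, and it is not clear that they can do so without wasting some expansion.

We prove that in the plane the answer is always yes (Theorem~\ref{th:plane}). The least cost of sending one finite configuration to another, as an infimum, equals the logarithm of the least Lipschitz constant of an orientation-preserving homeomorphism doing so. In the proof the centers are regarded as pins, and the image of each segment between two pins is pulled taut around the target pins. We show that, until the target shape is reached, the pins can be brought closer together without shortening, to first order, the segments that are stretched the most. In dimension $n\ge3$ the answer is no: for $m$ centers, the unavoidable loss in the radius can be as large as a constant times $m^{1/(n(n-1))}$ (Theorem~\ref{th:space}).

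\medskip
\noindent{\bf Plan.}
Section~\ref{sec:rw} discusses related work. Section~\ref{sec:main} defines the cost and proves the planar theorem. Section~\ref{sec:appl} draws consequences for balls and for whole regions. Section~\ref{sec:ex} contains examples, including the counterexample in higher dimension. We conclude in Section~\ref{sec:fr}.

\section{Related work}\label{sec:rw}

OSL constants, or matrix measures, are used to bound reachable sets in \cite{LDCF,MA}. Lagrangian reachability \cite{LRT} avoids accumulating these bounds by estimating the derivative of the whole flow map. These works analyze a given system, whereas we minimize over all systems that produce given end values.

The closest results come from discrete geometry. The carpenter's rule theorem of Connelly, Demaine and Rote \cite{CDR} and Streinu \cite{Streinu} says that a simple planar polygonal arc can be straightened, with rigid bars, by a motion in which no distance decreases. Read backwards, it gives Theorem~\ref{th:plane} when the initial points lie on a line and the target points are the joints of a simple arc with the same bar lengths. It has been extended to rectifiable simple closed curves \cite{Pardon} and to chains of ``slender'' rigid shapes \cite{slender}. Theorem~\ref{th:plane} treats arbitrary pairs of configurations, and Corollary~\ref{cor:cont} treats arbitrary injective maps of a convex body. Chains with rigid bars can lock in $\R^3$ \cite{CJ}, but not in higher dimension \cite{CO}.

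Any contraction of a finite subset of $\R^n$ can be made continuous in $\R^{2n}$ \cite{Alexander,BC}, and Belk and Connelly \cite{Belk} showed that fewer dimensions do not always suffice. In Theorem~\ref{th:space} the obstruction survives an arbitrarily large preliminary dilation, although the map is a diffeomorphism. Freedman and He \cite{FH} showed that a two-sided analogue of Theorem~\ref{th:plane} fails (see Section~\ref{ss:spiral}).

We borrow several ideas. Thurston \cite{Thurston} proved, for hyperbolic surfaces, that the best Lipschitz constant is a ratio of lengths of curves and defines a path metric; see also \cite{GK}. Our plan of following the most stretched segments is modeled on his. Lemma~\ref{lem:maxwell} adapts the duality and lifting argument of \cite{CDR}, with rigid convex pieces handled in the spirit of \cite{RSS}. Theorem~\ref{th:space} uses a sphere separator as in \cite{HP}, and its exponent $1/(n-1)$ is that of the Kolmogorov--Barzdin estimate \cite{GG}. We know of no earlier statement of either theorem.

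\section{Sampled switched systems and the cost of a pattern}\label{sec:main}

\subsection{Patterns}

Fix $n\ge2$ and $\tau>0$. A \emph{mode} is a globally Lipschitz vector field $f:\R^n\to\R^n$. Its OSL constant $\lambda(f)$ is the least real number such that
\[
\langle f(z)-f(w),z-w\rangle\le\lambda(f)\,\|z-w\|^2\qquad\text{for all }z,w\in\R^n .
\]
A \emph{pattern} $\pi=f_1\cdots f_k$ applies $f_j$ on $[(j-1)\tau,j\tau)$. We write $\phi_\pi(t;z)$ for the solution issued from $z$, and $\lambda_\pi(t)$ for the OSL constant of the mode active at time $t$. The \emph{pattern map} $\phi_\pi=\phi_\pi(k\tau;\cdot)$ is an orientation-preserving homeomorphism. The \emph{cost} is $\lambda(\pi)=\tau\sum_j\lambda(f_j)$. For $t\le t'$, Gr\"onwall's lemma gives
\begin{equation}\label{eq:gron}
\|\phi_\pi(t';z)-\phi_\pi(t';w)\|\le\exp\Big(\int_t^{t'}\lambda_\pi\Big)\,\|\phi_\pi(t;z)-\phi_\pi(t;w)\| .
\end{equation}
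Running $f$ for a time $t$ amounts to running $(t/\tau)f$ for a time $\tau$, so the value of $\tau$ plays no role.

Let $\Conf$ be the set of \emph{configurations} $x=(x_1,\dots,x_m)$ of $m\ge2$ distinct points of $\R^n$. Maps act on configurations point by point.

\begin{definition}
For $x,q\in\Conf$, let $H(x,q)$ be the set of orientation-preserving homeomorphisms $h$ of $\R^n$ with $h(x)=q$, and put
\[
\Lambda(x,q)=\inf\{\lambda(\pi):\ \phi_\pi(x)=q\},\qquad
L(x,q)=\inf_{h\in H(x,q)}\Lip\big(h|_{\conv x}\big).
\]
\end{definition}

By \eqref{eq:gron}, $\Lambda(x,q)\ge\log L(x,q)>-\infty$. In particular $\Lambda(x,x)=0$.

\begin{lemma}\label{lem:cost}
The function $\Lambda$ is finite and locally Lipschitz, and it satisfies the triangle inequality. For every piecewise $C^1$ path $x(t)$ in $\Conf$,
\begin{equation}\label{eq:path}
\Lambda(x(0),x(1))\le\int_0^1\max_{i<j}\frac{d}{dt}\log\|x_i(t)-x_j(t)\|\,dt .
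\end{equation}
\end{lemma}

\begin{proof}
The triangle inequality follows by concatenating patterns. Take Lipschitz cutoff functions $\chi_i$ with disjoint supports, equal to $1$ near $x_i$. For $y$ close to $x$, the mode $\tau^{-1}\sum_i\chi_i\,(y_i-x_i)$ sends $x$ to $y$. Its Lipschitz constant is $O(\|y-x\|)$, locally uniformly in $x$. As $\Conf$ is connected, $\Lambda$ is finite and locally Lipschitz.

Given velocities $v=(v_i)$, put $\mu=\max_{i<j}\langle v_i-v_j,x_i-x_j\rangle/\|x_i-x_j\|^2$. For small $s>0$, the Euler step $x_i\mapsto x_i+sv_i$ has Lipschitz constant $1+s\mu+O(s^2)$. By Kirszbraun's theorem it extends to a map $G$ of $\R^n$ with the same constant. The mode $f=(G-\mathrm{id})/s$ satisfies $f(x_i)=v_i$ and $\lambda(f)\le\mu+O(s)$. In time $t$ it moves $x$ to $x+tv+O(t^2)$. Letting $t\downarrow0$ and then $s\downarrow0$, we get
\[
\limsup_{t\downarrow0}\ t^{-1}\Lambda\big(x,\,x+tv+o(t)\big)\le\mu .
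\]
So the upper right derivative of the Lipschitz function $t\mapsto\Lambda(x(0),x(t))$ is at most the integrand of~\eqref{eq:path}.
\end{proof}

If $g$ is an orientation-preserving similarity of ratio $c$, then \eqref{eq:path}, applied in both directions, gives
\begin{equation}\label{eq:scale}
\Lambda(g(x),q)=\Lambda(x,q)-\log c,\qquad\Lambda(x,g(q))=\Lambda(x,q)+\log c .
\end{equation}

\begin{remark}
In \cite{LDCF} the modes are only locally Lipschitz, and the OSL inequality is only required on a set containing the trajectories. By \eqref{eq:path}, allowing such modes would not lower $\Lambda$.
\end{remark}

\subsection{Taut lengths}

In the rest of Section~\ref{sec:main}, $n=2$ and the target $q$ is fixed. We call the points of a configuration $x$ its \emph{pins}. An \emph{edge} is a segment $e=[x_i,x_j]$ that contains no other pin, and $|e|$ is its length. We do not assume general position.

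Let $X$ be the completion of the universal cover of the plane minus the pins, for the lifted length metric $d$. The added points, called \emph{branch points}, lie over the pins. The projection $z\mapsto\bar z$ to the plane is $1$-Lipschitz, and it is a local isometry away from the branch points. Near a branch point, $X$ is a flat cone of infinite angle. The directions there are indexed by $\theta\in\R$, and the angle between two of them is $\min(\pi,|\theta_1-\theta_2|)$. The deck transformations fixing the branch point are generated by $\theta\mapsto\theta+2\pi$.

The space $X$ is complete, simply connected and locally CAT(0), hence CAT(0) \cite[II.3.14, II.4.1]{BH}. We use the following standard facts \cite[II.1.4, II.1.7, II.2.9, II.2.13]{BH}.
\begin{itemize}
\item[(G1)] Two points are joined by a unique geodesic $[a,b]$. The geodesics are the paths that are straight away from branch points, and whose two directions at each branch point differ by at least $\pi$.
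\item[(G2)] If $w\in[w_1,w_2]$ and $d(w_1,w)=s\,d(w_1,w_2)$, then for every $c$,
\[
d(c,w)^2\le(1-s)\,d(c,w_1)^2+s\,d(c,w_2)^2-s(1-s)\,d(w_1,w_2)^2 .
\]
\item[(G3)] Each angle of a geodesic triangle is at most the corresponding angle of the Euclidean triangle with the same side lengths. If equality holds for one angle, the convex hull of the triangle is isometric to that Euclidean triangle.
\item[(G4)] Two geodesic lines at bounded distance from each other coincide or bound a flat strip.
\end{itemize}
A nondegenerate flat triangle or strip in $X$ has no branch point in its interior, since a circle of directions cannot be embedded in a line. It therefore projects isometrically to the plane.

Let $Y$ be the same space built from $q$. A map $h\in H(x,q)$ lifts to the covers, and the lift induces a bijection $a\mapsto a'$ between the branch points of $X$ and those of $Y$. It also induces an isomorphism $\alpha\mapsto\alpha'$ of deck groups, with $(\alpha a)'=\alpha'a'$. As $h$ preserves orientation, the rotation by $2\pi$ about $a$ corresponds to the rotation by $2\pi$ about $a'$.

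\begin{definition}
The \emph{taut length} of an edge $e$ with lift $[a,b]$ is $\ell_h(e)=d(a',b')$. We put
\[
K(x,h)=\max_e\frac{\ell_h(e)}{|e|},\qquad K(x)=\min_{h\in H(x,q)}K(x,h).
\]
\end{definition}

Thus $\ell_h(e)$ is the length of the string $h(e)$ after it is pulled taut among the pins of $q$. By (G1), a geodesic between branch points is a chain of lifted edges. So the distances between branch points form a closed discrete subset of $\R$, and the minimum defining $K(x)$ is attained. Splitting geodesics and segments into edges also gives
\begin{equation}\label{eq:lip}
d(a',b')\le K(x,h)\,d(a,b),\qquad\|q_i-q_j\|\le K(x,h)\,\|x_i-x_j\|
\end{equation}
for all branch points $a,b$ and all $i,j$. Since $\ell_h(e)$ is at most the length of $h(e)$, we have
\begin{equation}\label{eq:easy}
\log K(x)\le\log L(x,q)\le\Lambda(x,q).
\end{equation}

\begin{lemma}\label{lem:K}
The function $K$ is continuous, and $K(g(x))=K(x)/c$ for every orientation-preserving similarity $g$ of ratio $c$. If $h\in H(x,q)$ and $y$ is close enough to $x$, then
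\begin{equation}\label{eq:pert}
K(y)\le\max_{i<j}\ \frac{1}{\|y_i-y_j\|}\sum_{e\subseteq[x_i,x_j]}\ell_h(e).
\end{equation}
\end{lemma}

\begin{proof}
An orientation-preserving bi-Lipschitz homeomorphism $g$ of the plane lifts to a $\Lip(g)$-Lipschitz map of the covers. So \eqref{eq:lip} gives $K(x)\le\Lip(g)K(g(x))$. Applying this to a similarity and its inverse gives the scaling rule. The cutoff modes of Lemma~\ref{lem:cost} give maps $g_y$ with $g_y(x)=y$ and $\Lip(g_y^{\pm1})\to1$ as $y\to x$. This proves continuity.

Now let $[y_i,y_j]$ be an edge of $y$. Under the lift of $g_y$, the ends of a lift of this edge come from branch points $a,b\in X$ with
\[
\|x_i-x_j\|\le d(a,b)\le\Lip(g_y^{-1})\,\|y_i-y_j\| .
\]
By discreteness, $d(a,b)=\|x_i-x_j\|$ when $y$ is close to $x$. Then $[a,b]$ consists of lifts of the edges contained in $[x_i,x_j]$. The taut length of $[y_i,y_j]$ for $h\circ g_y^{-1}$ is $d(a',b')$, which is at most the sum in~\eqref{eq:pert}.
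\end{proof}

\subsection{Tight edges}

In this subsection and the next, we fix $x$ and $h$ with $K(x,h)=1$. An edge is \emph{tight} if $\ell_h(e)=|e|$. If $w$ lies on a lift $[a,b]$ of a tight edge, let $w'$ be the point of $[a',b']$ at distance $d(a,w)$ from $a'$.

\begin{lemma}\label{lem:ext}
For every such $w$ and every branch point $c$, we have $d(c',w')\le d(c,w)$. Moreover, $w'$ does not depend on the choice of the lifted tight edge through $w$.
\end{lemma}

\begin{proof}
Fix $[a,b]$, and let $D$ be the line containing its projection. Call a pair $(c,w)$ \emph{bad} if the inequality fails. By \eqref{eq:lip}, $w$ is then different from $a$ and $b$. By \eqref{eq:lip} again, a bad pair stays bad when $c$ is replaced by the last branch point of the geodesic from $c$ to $w$.

Suppose that bad pairs exist. Among those for which $[c,w]$ contains no branch point other than $c$, choose one with the pin $\bar c$ nearest to $D$. We have $\bar c\notin D$, since otherwise $c$ would be $a$ or $b$, for which equality holds. Slide $\bar w$ along the edge, in each of the two directions, until it reaches an end of the edge or the open segment from $\bar c$ to $\bar w$ meets a pin. Let $w_1,w_2\in[a,b]$ be the stopping points. The triangle $\bar c\,\bar w_1\bar w_2$ has no pin in its interior, so it lifts to a flat triangle $c\,w_1w_2$.

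Neither pair $(c,w_i)$ is bad. Indeed, either $w_i$ is a branch point, or the last branch point of $[c,w_i]$ projects strictly nearer to $D$ than $c$ does. Now apply (G2) to $c',w_1',w_2',w'$. Since (G2) is an equality in the flat triangle $c\,w_1w_2$, we get $d(c',w')\le d(c,w)$, a contradiction.

If $w$ lies on a second lifted tight edge $[c_1,c_2]$, then $d(c_i',w')\le d(c_i,w)$ for $i=1,2$, while $d(c_1',c_2')=d(c_1,w)+d(w,c_2)$. So $w'$ is also the corresponding point of $[c_1',c_2']$.
\end{proof}

An \emph{arm} at $z\in X$ is a segment $[z,a]$ of a lifted tight edge, where $a\ne z$ is an end of that edge.

\begin{lemma}\label{lem:angle}
If two arms $[z,a]$ and $[z,b]$ make an angle $\theta\in(0,\pi)$, then $[z',a']$ and $[z',b']$ make an angle at most $\theta$. In case of equality, both project to straight segments.
\end{lemma}

\begin{proof}
Take $u\ne z$ on $[z,b]$, so close to $z$ that the triangle $\bar z\bar a\bar u$ has no pin in its interior. It lifts to a flat triangle with angle $\theta$ at $z$. We have $d(z',a')=d(z,a)$ and $d(z',u')=d(z,u)$, and Lemma~\ref{lem:ext} gives $d(a',u')\le d(a,u)$. The bound on the angle follows from (G3). In case of equality, $z'a'u'$ spans a nondegenerate flat triangle, so $[z',a']$ projects to a segment. The same holds for $[z',b']$ by symmetry.
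\end{proof}

We need one more observation.
\begin{itemize}
\item[(P)] If an isometry $\iota$ of the plane satisfies $\iota(x_i)=q_i$ for all $i\in I$, then $\iota(x_k)=q_k$ for every pin $x_k\in\conv\{x_i:i\in I\}$.
\end{itemize}
Indeed, by \eqref{eq:lip}, each $q_i$ with $i\in I$ is at least as close to $q_k$ as to $\iota(x_k)$. The points with this property form a convex set. This set therefore contains $\iota(x_k)$, which forces $\iota(x_k)=q_k$.

A \emph{plate} is the convex hull of a non-collinear set of pins on which $x_i\mapsto q_i$ preserves distances. By (P), every edge contained in a plate is tight. In particular, the boundary of a plate is made of tight edges.

\begin{lemma}\label{lem:plate}
If the directions in which tight edges leave a point $\bar z$ of the plane are not contained in a closed half-plane, then $\bar z$ is interior to a plate.
\end{lemma}

\begin{proof}
Let $z$ be a lift of $\bar z$. Suppose first that $\bar z$ is a pin. List the directions of the arms at $z$ over one turn as $\theta_1<\dots<\theta_{r+1}=\theta_1+2\pi$. Consecutive ones differ by less than $\pi$. The directions $\vartheta_i$ of their images satisfy $\vartheta_{r+1}=\vartheta_1+2\pi$, and Lemma~\ref{lem:angle} gives $|\vartheta_{i+1}-\vartheta_i|\le\theta_{i+1}-\theta_i$. Summing, we see that $\vartheta_{i+1}-\vartheta_i=\theta_{i+1}-\theta_i$ for all $i$. By the equality case, the images project to straight segments with the same lengths and angles as the arms. So the ends of the arms span a plate that has $\bar z$ in its interior.

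If $\bar z$ is not a pin, two lifted tight edges $[a_1,a_2]$ and $[b_1,b_2]$ cross at $z$. Their images are geodesics through $z'$, so each makes an angle $\pi$ there. The triangle inequality for angles forces equality in Lemma~\ref{lem:angle} for the four pairs of adjacent arms. The point $z'$ is not a branch point. Otherwise the directions of $a_1'$ and $a_2'$ would differ by exactly $\pi$, and those of $b_1'$ and $b_2'$ would both lie strictly between them, which contradicts (G1). So the two images project to straight segments that cross in the same way as the two edges. The four ends span the required plate.
\end{proof}

\subsection{Contracting motions}

Call a family of velocities $v=(v_i)$ \emph{admissible} if $\langle v_i-v_j,x_i-x_j\rangle\le0$ for every edge $[x_i,x_j]$, with equality for every tight edge, and with strict inequality for at least one edge. Adding along a line shows that the inequality then holds for every pair of pins. It is an equality when all the edges in $[x_i,x_j]$ are tight.

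\begin{lemma}\label{lem:maxwell}
If some edge $e_0$ on the boundary of $\conv x$ is not tight, there is an admissible $v$.
\end{lemma}

\begin{proof}
If the pins are collinear, translate those on one side of $e_0$ towards the others. Assume now that they are not collinear, and that no admissible $v$ exists. By Farkas' lemma there are weights $\omega_e$, nonnegative on the edges that are not tight, such that $\omega_{e_0}>0$ and
\[
\sum_{e=[x_i,x_j]}\omega_e\,(x_j-x_i)=0\qquad\text{for each fixed }i.
\]
Let $F$ be the Maxwell--Cremona lift of $\omega$. This is the continuous piecewise affine function that vanishes outside $\conv x$, and whose gradient jumps by $\omega_e|e|\nu$ when an edge $e$ is crossed in the direction of its unit normal $\nu$. It exists because the jumps are normal to the edges and add up to zero around every pin and every crossing. If an open convex set meets no tight edge, then $F$ is convex on generic lines in that set, and hence on its closure.

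Let $Z$ be the complement of the union of the interiors of the plates. A plate containing a relative interior point of $e_0$ would contain all of $e_0$, which is not tight. So the points just inside $\conv x$, near a generic point of $e_0$, belong to $Z$. At these points $F>0$. Hence $F$ attains a positive maximum over $Z$, on a compact set. Let $z$ be a maximizer farthest from the origin.

By Lemma~\ref{lem:plate}, some open half-disc $U$ centered at $z$ meets no tight edge. Thus $F$ is convex on the closed diameter $\Delta$ of $U$. We claim that $\Delta\subseteq Z$. Suppose that the interior of a plate $P$ meets $\Delta$. Then it meets $U$, and it contains $U$ because $U$ misses the boundary of $P$. It also contains points on the other side of $\Delta$. By convexity it contains $z$, which is false.

Both ends of $\Delta$ are therefore maximizers of $F$ over $Z$. One of them is farther from the origin than $z$, a contradiction.
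\end{proof}

Walk counterclockwise around $\conv x$, passing each boundary pin on the outside. If the pins are collinear, the walk runs along one side of the segment and back along the other. The repeated walk lifts to a path in $X$ through branch points $b_k$, $k\in\mathbb Z$. Some deck transformation $\alpha$ satisfies $\alpha b_k=b_{k+r}$, where $r$ is the number of steps in one turn. The two directions of the path at $b_k$ differ by $\pi+\kappa_k$, where $\kappa_k\in[0,\pi]$ is the turning angle, and $\kappa_1+\dots+\kappa_r=2\pi$.

\begin{lemma}\label{lem:end}
Suppose that all edges on the boundary of $\conv x$ are tight, and that
\begin{equation}\label{eq:outer}
\text{the directions of }[b_k',b_{k-1}']\text{ and }[b_k',b_{k+1}']\text{ at }b_k'\text{ differ by at least }\pi+\kappa_k
\end{equation}
for every $k$. Then $q$ is the image of $x$ by an orientation-preserving isometry.
\end{lemma}

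\begin{proof}
By (G1), the segments $[b_k',b_{k+1}']$ form a geodesic line $\Gamma$ of $Y$, which $\alpha'$ translates forward by one turn. The transformation $\alpha$ is represented by a large counterclockwise circle. The image of that circle by $h$ lies outside $\conv q$ and winds once counterclockwise around it. So $\alpha'$ also translates forward, by one turn, a suitable lift $\Gamma_0$ of the walk around $\conv q$. This lift is a geodesic line too.

The two lines are thus at bounded distance from each other, with the same period and direction. They cannot bound a flat strip, since a strip projects isometrically while $\Gamma_0$ has a bounded projection. By (G4), they coincide.

Consequently the walk around $\conv q$ meets the images of the boundary pins of $x$ in the same order, and at the same spacing, as the walk around $\conv x$ meets these pins. By \eqref{eq:outer}, it turns by at least $\kappa_k$ at the $k$-th of them. All its turning angles are nonnegative, and they add up to $2\pi$. So it turns by exactly $\kappa_k$ there, and nowhere else. The two walks therefore differ by an orientation-preserving isometry. By (P), this isometry sends every $x_i$ to $q_i$.
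\end{proof}

Write $\Sigma(x)=\sum_{i<j}\|x_i-x_j\|$.

\begin{proposition}\label{prop:step}
Suppose that $K(x)=1$ and that $q$ is not the image of $x$ by an orientation-preserving isometry. Then for every $\varepsilon>0$ there is a configuration $y$ with
\[
K(y)\le1,\qquad\Sigma(y)<\Sigma(x),\qquad\Lambda(x,y)<\varepsilon\log\frac{\Sigma(x)}{\Sigma(y)} .
\]
\end{proposition}

\begin{proof}
Choose $h$ with $K(x,h)=1$. Suppose first that an admissible $v$ exists, and let $y=x+tv$ with $t>0$ small. If all the edges in $[x_i,x_j]$ are tight, then $\|y_i-y_j\|\ge\|x_i-x_j\|$. For every other pair, the ratio in \eqref{eq:pert} is less than $1$ at $t=0$. So $K(y)\le1$. The derivative of $\Sigma(y)$ at $t=0$ is negative, and $\Lambda(x,y)\le O(t^2)$ by \eqref{eq:path}. This proves the claim.

Suppose now that no admissible $v$ exists. By Lemma~\ref{lem:maxwell}, all boundary edges are tight. By Lemma~\ref{lem:end}, condition \eqref{eq:outer} fails at some $b_k$.

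We first show that the pins are collinear. If they are not, consider the interior angle $\pi-\kappa_k>0$ of $\conv x$ at $\bar b_k$. When $\kappa_k=0$, a third tight edge must leave this pin, since otherwise moving this pin alone along the inward normal would be admissible. So in all cases tight edges divide the interior angle into parts smaller than $\pi$. Lift the interior sector to $b_k$. By Lemma~\ref{lem:angle}, the images of its two sides have directions that differ by at most $\pi-\kappa_k$. Rotating one side by $2\pi$ gives the two sides of the exterior sector. Their images thus differ by at least $2\pi-(\pi-\kappa_k)$. This is \eqref{eq:outer}, a contradiction.

So the pins lie on a line, and all edges are tight. At the two extreme pins, \eqref{eq:outer} holds with a difference of exactly $2\pi$. Hence $\bar b_k$ is an inner pin, and on one side of the line, say the upper one, the images of its two edges make an angle less than $\pi$. Define $y$ by rotating the pins to the right of $\bar b_k$ upwards about $\bar b_k$, through a small angle $t$. No distance increases during the rotation, and some decrease. So $\Sigma(y)<\Sigma(x)$, and $\Lambda(x,y)\le0$ by \eqref{eq:path}.

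Let $g\in H(x,y)$ map the line onto the bent line, and the upper half-plane onto the wedge of angle $\pi-t$. We use $h\circ g^{-1}$ to bound $K(y)$. The edges along the bent line keep their lengths and their taut lengths. Any other edge $[y_i,y_j]$ crosses the wedge. Its taut length is $d(a',b')$, where $a$ and $b$ lie over $x_i$ and $x_j$, on the boundary of one lift of the upper half-plane. The images of the edges between $a$ and $b$ form a path of length $\|x_i-x_j\|$ that has an angle less than $\pi$. So $d(a',b')<\|x_i-x_j\|$, and $d(a',b')$ does not depend on $t$. Therefore $K(y)\le1$ for small $t$.
\end{proof}

\subsection{The least cost in the plane}

\begin{theorem}\label{th:plane}
For any two configurations $x,q$ of $m\ge2$ distinct points of the plane,
\[
\Lambda(x,q)=\log L(x,q)=\log\ \min_{h\in H(x,q)}\ \max_e\frac{\ell_h(e)}{|e|}.
\]
\end{theorem}

\begin{proof}
Put $W(x)=\Lambda(x,q)-\log K(x)$ and $\Pi(x)=K(x)\Sigma(x)$. By \eqref{eq:easy}, it is enough to prove that $W\le0$. By Lemmas~\ref{lem:cost} and~\ref{lem:K} and by \eqref{eq:scale}, $W$ and $\Pi$ are continuous and invariant under orientation-preserving similarities.

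Fix $x^0\in\Conf$ and $\varepsilon>0$. The set
\[
\{x\in\Conf:\ K(x)=1,\ x_1=0,\ \Pi(x)\le\Pi(x^0)\}
\]
is compact, since on it $\|q_i-q_j\|\le\|x_i-x_j\|\le\Pi(x^0)$. So $W-\varepsilon\log\Pi$ attains its maximum over $\{\Pi\le\Pi(x^0)\}$ at some $x$ with $K(x)=1$.

Suppose that Proposition~\ref{prop:step} applies to $x$, and let $y$ be the configuration it gives. Then $\Pi(y)\le\Sigma(y)<\Pi(x)$, and
\[
W(y)-\varepsilon\log\Pi(y)\ \ge\ \Lambda(x,q)-\Lambda(x,y)-\varepsilon\log\Sigma(y)\ >\ W(x)-\varepsilon\log\Pi(x).
\]
This contradicts maximality. So $q$ is the image of $x$ by an orientation-preserving isometry, and hence $W(x)=0$ and $\Pi(x)=\Sigma(q)$. It follows that $W(x^0)\le\varepsilon\log\big(\Pi(x^0)/\Sigma(q)\big)$. Let $\varepsilon\to0$.
\end{proof}

\section{Application to control synthesis}\label{sec:appl}

Consider a pattern of a planar system whose map $\Phi$ is $L$-Lipschitz on a convex set containing the centers $\tilde x_1,\dots,\tilde x_m$. Suppose that the closed balls $B(\Phi(\tilde x_i),L\delta)$ lie in the interior of the recurrence set. The OSL constants of the given modes may be too large to certify that the balls $B(\tilde x_i,\delta)$ return to that set. Theorem~\ref{th:plane} provides other modes, and a pattern $\pi$ that sends the centers to the same points, for which the radius $\delta e^{\lambda(\pi)}$ does certify it.

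If we accept a small error, we can match $\Phi$ on a whole region and give all modes the same OSL bound. In particular, when $L<1$, every mode can be taken with a negative OSL constant.

\begin{corollary}\label{cor:approx}
Let $\Phi$ be an orientation-preserving homeomorphism of the plane that is $L$-Lipschitz on a compact convex set $R$ with nonempty interior. Let $t_f>0$ and $\varepsilon>0$. Then there is a pattern $f_1\cdots f_k$, with sampling period $t_f/k$, whose map is within $\varepsilon$ of $\Phi$ on $R$, and such that
\[
\lambda(f_j)\le\frac{\log L}{t_f}\qquad\text{for all }j.
\]
\end{corollary}

\begin{proof}
Let $x$ be a finite $\eta$-net of $R$. By Theorem~\ref{th:plane}, some pattern $\pi$ agrees with $\Phi$ on $x$ and has cost at most $\log L+\eta$. Then $\|\phi_\pi-\Phi\|\le\eta L(1+e^\eta)$ on $R$. Rescale time so that $\pi$ lasts $t_f$, and let $f^t$ be the mode active at time $t$. Put
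\[
\mu=\frac{\min(\lambda(\pi),\log L)}{t_f},\qquad s(t)=\exp\int_0^t(\mu-\lambda_\pi).
\]
Then $s(t)\phi_\pi(t;\cdot)$ is the flow of the field
\[
u(t,z)=s(t)f^t\big(z/s(t)\big)+(\mu-\lambda_\pi(t))\,z .
\]
This field is uniformly Lipschitz in $z$ and piecewise continuous in $t$, and its OSL constant is $\mu$ at all times. Moreover $e^{-\eta}\le s(t_f)\le1$. The maps of the patterns with modes $f_j=u((j-1)t_f/k,\cdot)$ converge to $s(t_f)\phi_\pi$, uniformly on $R$, as $k\to\infty$. It remains to take $\eta$ small and then $k$ large.
\end{proof}

By \eqref{eq:gron}, the bound on $\lambda(f_j)$ is the best possible as $\varepsilon\to0$, when $L$ is the least Lipschitz constant of $\Phi$ on $R$. Passing to the limit gives an exact statement.

\begin{corollary}\label{cor:cont}
Let $R\subset\R^2$ be compact and convex with nonempty interior, and let $\Phi:R\to\R^2$ be injective. The following are equivalent:
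\begin{enumerate}
\item $\Phi$ is $1$-Lipschitz and preserves orientation;
\item there is a continuous family $G_t:R\to\R^2$, $0\le t\le1$, with $G_0=\mathrm{id}$ and $G_1=\Phi$, such that $\|G_t(z)-G_t(w)\|$ is nonincreasing in $t$ for all $z,w\in R$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under item 2, all the maps $G_t$ are $1$-Lipschitz and injective. They all have the same orientation, so item 1 holds.

Assume item 1. By the Schoenflies theorem, $\Phi$ extends to an orientation-preserving homeomorphism of the plane. Corollary~\ref{cor:approx}, with $L=1$, gives paths of orientation-preserving embeddings of $R$ along which no distance increases. They start at the identity, and their ends converge to $\Phi$.

Fix $z_0\ne z_1$ in $R$. Normalize each embedding by an orientation-preserving isometry, so that it sends $z_0$ to $0$ and $z_1$ to the positive first axis. The normalized paths are compact connected subsets of the compact space of $1$-Lipschitz maps $R\to\R^2$ vanishing at $z_0$. A subsequence converges in the Hausdorff metric to a compact connected set $\mathcal G$.

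Write $G\succeq G'$ if $\|G(z)-G(w)\|\ge\|G'(z)-G'(w)\|$ for all $z,w$. Any two members of $\mathcal G$ are comparable. They all lie between the normalizations of the identity and of $\Phi$, which both belong to $\mathcal G$. In particular they are injective and normalized. They preserve orientation, since winding numbers pass to uniform limits. So two members of $\mathcal G$ with the same distances are equal. The continuous function $G\mapsto\iint_{R\times R}\|G(z)-G(w)\|\,dz\,dw$ is therefore injective on $\mathcal G$, and maps it homeomorphically onto an interval. Running through this interval downwards, and adding a continuous rigid motion at each end, gives the family $G_t$.
\end{proof}

\section{Examples and higher dimension}\label{sec:ex}

\subsection{Mirror image of a triangle}

Let $x$ be a planar equilateral triangle of side $1$, and let $q$ be its mirror image. All distances agree, but $\Lambda(x,q)=\log2$. Along any pattern, the three points are collinear at some time, with gaps $a\le b$. The cost is at least $\log(a+b)$ before that time and at least $\log(1/a)$ after it, so it is at least $\log2$. For the converse, use \eqref{eq:path} on the following motion: double the triangle, push one vertex straight to the middle of the opposite side, and fold the two resulting unit bars to the other side. So the ratios of distances do not determine $\Lambda$, and taut lengths are needed in Theorem~\ref{th:plane}.

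\subsection{Logarithmic spiral}\label{ss:spiral}

For $k>0$, the map $z\mapsto z\,e^{ik\log|z|}$ of $\mathbb C$ is $(k+1)$-bi-Lipschitz. Any factorization of it into maps with a fixed bi-Lipschitz constant needs a number of factors at least proportional to $k$ \cite{FH}. By Theorem~\ref{th:plane}, its one-sided cost on any finite set is at most $\log(k+1)$.

\subsection{A tangled segment}

\begin{theorem}\label{th:space}
Let $n\ge3$ and let $R\subset\R^n$ be a closed ball. There is a constant $C_n$ such that, for every large enough integer $N$, there are a pattern $\pi$ whose map is $1$-Lipschitz on $R$ and a configuration $x$ of $m=N^n$ points of $R$ with
\[
\Lambda\big(x,\phi_\pi(x)\big)\ \ge\ \frac{\log m}{n(n-1)}-C_n .
\]
\end{theorem}

\begin{proof}
We write $C$ for constants that depend only on $n$. Put $x_i=(i,0,\dots,0)$ for $1\le i\le m$. The target $q$ will be an enumeration of the grid $\{1,\dots,N\}^n$.

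\emph{Choice of $q$.} For $A\subseteq\{1,\dots,m\}$, let $\partial_1A$ be the number of pairs $\{i,i+1\}\subseteq\{1,\dots,m\}$ with exactly one element in $A$. Let $\partial_2A$ be the number of unit grid edges with exactly one end in $q(A)=\{q_i:i\in A\}$. Put $\theta=5^{-n}/2$, and choose $\eta\in(0,1/2)$ with binary entropy $\mathcal H(\eta)<\theta/2$.

At most $2^{\mathcal H(\eta)m+1}$ sets $A$ have $\partial_1A\le\eta m$. Since the grid has a Hamiltonian path, the same bound holds for the subsets $A'$ of the grid with at most $\eta m$ boundary edges. If $\theta m\le|A|\le m/2$, a uniformly random enumeration satisfies $q(A)=A'$ with probability at most $\binom{m}{|A|}^{-1}\le2^{-\theta m}$. By the union bound, for large $N$ there is an enumeration such that
\begin{equation}\label{eq:expander}
\max(\partial_1A,\partial_2A)>\eta m\qquad\text{whenever }\theta m\le|A|\le m/2 .
\end{equation}

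\emph{Lower bound on the cost.} Let $\pi_0$ be any pattern that sends $x$ to $q$. Denote its duration by $t_f$ and its cost by $\log M$. Since $\|q_1-q_2\|\ge1$, we have $M\ge1$. Put
\[
G_t=\exp\Big(\int_t^{t_f}\lambda_{\pi_0}\Big)\,\phi_{\pi_0}(t;\cdot),\qquad y_i(t)=G_t(x_i).
\]
Then $y(0)=Mx$ and $y(t_f)=q$. By \eqref{eq:gron}, $G_{t'}\circ G_t^{-1}$ is a $1$-Lipschitz homeomorphism for $t\le t'$. In particular $\|y_{i+1}(t)-y_i(t)\|\le M$ at all times.

Let $\rho=M/\eta+\sqrt n\,N$. At time $0$, a ball of radius $\rho$ contains at most $2\rho/M+1$ of the points, which is less than $\theta m$ for large $N$. At time $t_f$, one such ball contains them all. So there is a first time $t_*>0$ at which some closed ball $B(o,\rho)$ contains at least $\theta m$ points. At that time every \emph{open} ball of radius $\rho$ contains fewer than $\theta m$ points, and $5^n$ such balls cover $B(o,2\rho)$. Hence the sets
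\[
A_r=\{i:\ \|y_i(t_*)-o\|\le r\},\qquad\rho\le r\le2\rho,
\]
all have between $\theta m$ and $m/2$ elements.

Each pair $\{i,i+1\}$ is split by $A_r$ only for $r$ in an interval of length at most $M$. So some $r$ satisfies $\partial_1A_r\le mM/\rho\le\eta m$. By \eqref{eq:expander}, $\partial_2A_r>\eta m$. Every grid edge counted by $\partial_2A_r$ meets the image of the sphere $\partial B(o,r)$ under the $1$-Lipschitz homeomorphism $G_{t_f}\circ G_{t_*}^{-1}$. The sphere, and hence its image, is covered by $C\rho^{n-1}$ sets of diameter at most $1$. Each of these meets at most $C$ grid edges. Thus $m\le C\rho^{n-1}$. Since $N=o(m^{1/(n-1)})$, we obtain for large $N$
\begin{equation}\label{eq:lower}
\Lambda(x,q)\ge\frac{\log m}{n-1}-C .
\end{equation}

\emph{A pattern map with a small Lipschitz constant.} Run through the segments $[q_i,q_{i+1}]$, slowing down smoothly to a stop at each $q_i$. This gives a smooth curve on $[x_1,x_m]$ that sends $x_i$ to $q_i$ and has speed at most $2\sqrt n\,N$. Because $n\ge3$, it can be approximated in the $C^1$ norm by a smooth embedding. Every smooth embedding of a segment is isotopic to the inclusion: shrink it to a short, nearly straight piece. By isotopy extension, it is the restriction of the flow of a smooth, compactly supported, time-dependent field. Freezing this field on short time intervals approximates the flow in the $C^1$ norm.

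We thus obtain a smooth pattern map $\Psi$ whose derivative along $[x_1,x_m]$ has norm less than $3\sqrt n\,N$, and with $\Psi(x)$ as close to $q$ as we wish. By Lemma~\ref{lem:cost}, we may assume that $\Lambda(x,\Psi(x))\ge\Lambda(x,q)-1$.

Let $R_0$ be the ball with diameter $[x_1,x_m]$. For $s>0$, the map $P_s=\mathrm{diag}(1,s,\dots,s)$ is the flow of a linear mode, and it fixes the $x_i$. For small $s$, the derivative of $\Psi\circ P_s$ has norm at most $3\sqrt n\,N$ on $R_0$. Orientation-preserving similarities are pattern maps as well. Compose $\Psi\circ P_s$ on the right with one that sends $R$ to $R_0$, and on the left with a homothety that makes the Lipschitz constant on $R$ equal to $1$. By \eqref{eq:scale}, this does not change the difference between $\Lambda$ and the logarithm of the Lipschitz constant. By \eqref{eq:lower}, this difference is at least $\frac{\log m}{n-1}-\frac{\log m}{n}-C$.
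\end{proof}

\subsection{Comparison of the results}

The bound \eqref{eq:lower} also holds for $n=2$. There it does not conflict with Theorem~\ref{th:plane}, which says that a homeomorphism must pay the same price: the image of the segment cannot cross itself, and has to make long detours. For $n\ge3$ a homeomorphism avoids these detours by an arbitrarily small perturbation, but a pattern still has to carry the points past one another. Since $\Lambda$ is continuous, the maps of Theorem~\ref{th:space} are not even uniform limits on $R$ of pattern maps whose cost stays a fixed amount below the stated bound.

\section{Final Remarks}\label{sec:fr}

In the plane, the wrapping effect of OSL balls can be made arbitrarily small by changing the modes while keeping the end positions of the centers. In each higher dimension there are pattern maps for which it stays as large as one likes.

Theorem~\ref{th:plane} is an existence result. It gives no bound on the number of modes or on their two-sided Lipschitz constants, which govern the discretization error in \cite{LDCF}. It does not keep the intermediate states in a prescribed safety set. We also leave two questions open. Can a smooth planar map be reproduced exactly on a whole convex body, at nearly optimal cost, by finitely many Lipschitz modes? And is the exponent $1/(n(n-1))$ in Theorem~\ref{th:space} the worst possible?

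\end{document}
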